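\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\I}{\mathbf I}
\newcommand{\N}{\mathbf N}
\newcommand{\T}{\mathbf T}
\newcommand{\vb}{\mathbf b}
\newcommand{\vc}{\mathbf c}
\newcommand{\ve}{\mathbf e}
\newcommand{\vg}{\mathbf g}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\vw}{\mathbf w}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}
\newcommand{\zero}{\mathbf 0}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\rmf}{\mathrm F}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\RK}{RK}

\title{A short convergence proof for randomized double and triple Kaczmarz}
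\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du and Sun introduced the randomized double and triple Kaczmarz algorithms for the extended normal equations $\A^\top\A\vx=\A^\top\vb-\vc$ and bounded their mean square errors in three successive stages. We obtain the same bounds in one stage. A Kaczmarz step preserves the component of the error orthogonal to the chosen row. Averaging this fact gives a single vector inequality, and the bound for the triple algorithm is read from a power of a $3\times3$ triangular matrix. The double algorithm is a special case. The proof is self-contained, covers \emph{every} nonzero $\A\in\R^{m\times n}$, and also gives lower bounds of the same form, from which \emph{tightness} follows.
\end{abstract}

\section{Introduction}

This note concerns the extended normal equations
\begin{equation}\label{ene}
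\A^\top\A\vx=\A^\top\vb-\vc,
\end{equation}
where $\A\in\R^{m\times n}$ is a nonzero matrix of any shape and rank, $\vb\in\R^m$, and $\vc\in\R^n$. They have a solution exactly when $\vc\in\ran(\A^\top)$. For matrices of full column rank, solvers of conjugate gradient type are studied in \cite{calandra}.

Another family of solvers reads only one row or column of $\A$ at a time. It includes the randomized Kaczmarz (RK) algorithm \cite{strohmer}, the randomized extended Kaczmarz (REK) algorithm \cite{zouzias,du}, and their variants for factorized systems \cite{ma}. For (\ref{ene}), Du and Sun \cite{dusun} designed a randomized double Kaczmarz (RDK) algorithm and a randomized triple Kaczmarz (RTK) algorithm, with tight error bounds \cite[Theorems 3 and 5]{dusun}. Their proof is the only one of the RTK bound that we know. It first analyzes RK. It then analyzes RDK by introducing an auxiliary iterate, splitting the error into two orthogonal parts, estimating each part, and unrolling a recurrence. Finally, it recognizes two of the RTK sequences as RDK for a transposed problem, and unrolls one more recurrence.

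We prove the RTK bound directly. One identity (Lemma \ref{step}) describes all three updates, and gives
\[
(\I-\N)\ve^k\le\rho\,\ve^{k-1},\qquad \N^3=\zero,
\]
for the vector $\ve^k$ of the three mean square errors. The factors $1$, $k$, and $k(k+1)/2$ in the bound are then the coefficients of $(\I-\N)^{-k}$. The auxiliary iterate, the two separate estimates, the transposed problem, and the nested unrolling all disappear. No earlier convergence theorem is used: the bounds for RDK and RK follow by setting initial vectors to zero.

The one-step estimate is not new. It goes back to Needell \cite{needell}, and Zouzias and Freris \cite[Theorem 3.7]{zouzias} proved it in the form needed here. Both use an auxiliary iterate. An identity equivalent to Lemma \ref{step} is derived with projection matrices in the proof of \cite[Theorem 3.1]{bergou}. The reading of REK as two coupled RK iterations is taken from \cite{du}, and comparing several errors at once is the classical device of vector Lyapunov functions \cite{bellman}. Our contribution is the shorter route from these ideas to the results of \cite{dusun}.

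After fixing notation below, we treat a single RK step in Section 2 and prove the bounds for RTK and RDK in Section 3. Section 4 checks the RTK bound on an example that can be solved by hand, and Section 5 concludes.

\emph{Notation and preliminary}. We write $\B_{i,:}$, $\B^\dag$, $\|\B\|_\rmf$, and $\ran(\B)$ for the $i$th row, the Moore--Penrose pseudoinverse, the Frobenius norm, and the column space of a matrix $\B$. Inequalities between vectors are entrywise. Recall that $\A^\dag\A$ and $\A\A^\dag$ are the orthogonal projectors onto $\ran(\A^\top)$ and $\ran(\A)$, and that
\begin{equation}\label{pinv}
\A^\top(\A^\top)^\dag=\A^\dag\A,\qquad \A(\A^\top\A)^\dag=(\A^\top)^\dag,\qquad \ran(\B^\dag)=\ran(\B^\top).
\end{equation}
Let $\sigma_{\max}(\A)$ and $\sigma_{\min}(\A)$ be the largest and the smallest nonzero singular values of $\A$, and put
\[
\tau:=1-\frac{\sigma_{\max}^2(\A)}{\|\A\|_\rmf^2},\qquad
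\rho:=1-\frac{\sigma_{\min}^2(\A)}{\|\A\|_\rmf^2},
\]
so that $0\le\tau\le\rho<1$. For $\B\in\{\A,\A^\top\}$ and $\vv\in\ran(\B^\top)$, the singular value decomposition gives
\begin{equation}\label{svd}
\tau\|\vv\|_2^2\le\|\vv\|_2^2-\frac{\|\B\vv\|_2^2}{\|\B\|_\rmf^2}\le\rho\|\vv\|_2^2.
\end{equation}

\section{Randomized Kaczmarz}

An RK step for a system with nonzero matrix $\B$ and right-hand side $\vg$ moves the current point along a random row of $\B$ until the corresponding equation holds. Algorithm 1 records this step, and Lemma \ref{step} describes its effect on the distance to an arbitrary point.

\begin{center}
\begin{tabular}{p{0.9\textwidth}}
\toprule
\textbf{Algorithm 1:} One RK step, $\vu^+=\RK(\B,\vg,\vu)$\\
\midrule
\qquad Draw $i$ with probability $\|\B_{i,:}\|_2^2/\|\B\|_\rmf^2$, independently of earlier draws\\[3pt]
\qquad Return $\displaystyle\vu^+=\vu+\frac{\vg_i-\B_{i,:}\vu}{\|\B_{i,:}\|_2^2}(\B_{i,:})^\top$\\
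\bottomrule
\end{tabular}
\end{center}

\begin{lemma}\label{step}
Fix vectors $\vu$, $\vw$, and $\vg\in\ran(\B)$. Then $\vu^+=\RK(\B,\vg,\vu)$ satisfies
\begin{equation}\label{balance}
\E\bigl[\|\vu^+-\vw\|_2^2\bigr]-\frac{\|\vg-\B\vw\|_2^2}{\|\B\|_\rmf^2}
=\|\vu-\vw\|_2^2-\frac{\|\B(\vu-\vw)\|_2^2}{\|\B\|_\rmf^2}.
\end{equation}
\end{lemma}

\begin{proof}
The vectors $\vu^+-\vw$ and $\vu-\vw$ have the same component orthogonal to the chosen row. Computing its squared length from each of them, and using $\B_{i,:}\vu^+=\vg_i$, we get
\[
\|\vu^+-\vw\|_2^2-\frac{(\vg-\B\vw)_i^2}{\|\B_{i,:}\|_2^2}
=\|\vu-\vw\|_2^2-\frac{(\B\vu-\B\vw)_i^2}{\|\B_{i,:}\|_2^2}.
\]
Multiply by $\|\B_{i,:}\|_2^2/\|\B\|_\rmf^2$ and sum over the nonzero rows. This gives (\ref{balance}), because both numerators are zero at any zero row.
\end{proof}

\section{Algorithms and main results}

\subsection{The RTK algorithm for arbitrary $\vc$}

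Each iteration of RTK \cite[Algorithm 3]{dusun} takes one RK step on each of the equations $\A\vy=\zero$, $\A^\top\vz=\vc-\vy$, and $\A\vx=\vb-\vz$, in this order.

\begin{center}
\begin{tabular}{p{0.9\textwidth}}
\toprule
\textbf{Algorithm 2:} RTK \cite{dusun}\\
\midrule
\qquad Choose $\vy^0\in\vc+\ran(\A^\top)$, $\vz^0\in\vb+\ran(\A)$, and $\vx^0\in\R^n$\\
\qquad \textbf{for} $k=1,2,\ldots$ \textbf{do}\\
\qquad\qquad $\vy^k=\RK(\A,\zero,\vy^{k-1})$\\
\qquad\qquad $\vz^k=\RK(\A^\top,\vc-\vy^k,\vz^{k-1})$\\
\qquad\qquad $\vx^k=\RK(\A,\vb-\vz^k,\vx^{k-1})$\\
\bottomrule
\end{tabular}
\end{center}

The next result is \cite[Theorem 5]{dusun} without the restriction $\vc\notin\ran(\A^\top)$. The statement printed there omits the square on the norm in the first term. This is a misprint: the square is present in the proof given there, and Section 4 shows that it is necessary.

\begin{theorem}\label{rtk}
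Let $\vc\in\R^n$ be arbitrary, and define
\begin{gather*}
\vy_\star=(\I-\A^\dag\A)\vc,\qquad
\vz_\star=(\I-\A\A^\dag)\vb+(\A^\top)^\dag\vc,\\
\vx_\star=(\I-\A^\dag\A)\vx^0+\A^\dag\vb-(\A^\top\A)^\dag\vc.
\end{gather*}
Then $\vx_\star$ is a least squares solution of {\rm(\ref{ene})}, and for all $k\ge1$ the {\rm RTK} iterates satisfy
\begin{equation}\label{main}
\E\bigl[\|\vx^k-\vx_\star\|_2^2\bigr]\le\rho^k\left(
\frac{k(k+1)}{2\|\A\|_\rmf^4}\|\vy^0-\vy_\star\|_2^2
+\frac{k}{\|\A\|_\rmf^2}\|\vz^0-\vz_\star\|_2^2
+\|\vx^0-\vx_\star\|_2^2\right).
\end{equation}
\end{theorem}

\begin{proof}
From (\ref{pinv}) we have
\begin{equation}\label{limits}
\A\vy_\star=\zero,\qquad
\A^\top\vz_\star=\A^\dag\A\vc=\vc-\vy_\star,\qquad
\A\vx_\star=\A\A^\dag\vb-(\A^\top)^\dag\vc=\vb-\vz_\star.
\end{equation}
Hence the residual $\A^\top\A\vx_\star-\A^\top\vb+\vc=\vy_\star$ is orthogonal to $\ran(\A^\top\A)$, and $\vx_\star$ is a least squares solution.

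The points $\vy_\star$, $\vz_\star$, $\vx_\star$ lie in $\vc+\ran(\A^\top)$, $\vb+\ran(\A)$, $\vx^0+\ran(\A^\top)$, respectively. The iterates start in these affine spaces and move parallel to them. So the three steps of iteration $k$, with $\vw=\vy_\star,\vz_\star,\vx_\star$ in turn, all have $\vg\in\ran(\B)$ and $\vu-\vw\in\ran(\B^\top)$. Thus (\ref{balance}) applies, and by (\ref{svd}) its right side is at most $\rho\|\vu-\vw\|_2^2$. By (\ref{limits}), the vector $\vg-\B\vw$ on its left side is $\zero$, $\vy_\star-\vy^k$, $\vz_\star-\vz^k$ in turn. The index drawn in a step is independent of the $\vu$ and $\vg$ of that step, so taking full expectations gives
\begin{equation}\label{vector}
(\I-\N)\ve^k\le\rho\,\ve^{k-1},\qquad
\ve^k:=\E\begin{bmatrix}\|\vy^k-\vy_\star\|_2^2\\[2pt] \|\vz^k-\vz_\star\|_2^2\\[2pt] \|\vx^k-\vx_\star\|_2^2\end{bmatrix},\qquad
\N:=\frac1{\|\A\|_\rmf^2}\begin{bmatrix}0&0&0\\1&0&0\\0&1&0\end{bmatrix}.
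\end{equation}
Since $\N^3=\zero$, the matrix $\T:=(\I-\N)^{-1}=\I+\N+\N^2$ has nonnegative entries and therefore preserves inequalities. Hence $\ve^k\le\rho\T\ve^{k-1}$, and by the binomial theorem
\[
\ve^k\le\rho^k\T^k\ve^0=\rho^k\Bigl(\I+k\N+\frac{k(k+1)}2\N^2\Bigr)\ve^0.
\]
The last entry of this inequality is (\ref{main}).
\end{proof}

\begin{remark}\label{tight}
The left half of {\rm(\ref{svd})} gives $(\I-\N)\ve^k\ge\tau\ve^{k-1}$ in the same way, and so $\ve^k\ge\tau^k\T^k\ve^0$. Thus {\rm(\ref{main})} is reversed when $\rho$ is replaced by $\tau$. In particular, if $\sigma_{\max}(\A)=\sigma_{\min}(\A)$, then {\rm(\ref{main})} is an equality for every $k$ and all admissible initial vectors.
\end{remark}

\subsection{The RDK algorithm for the case $\vc\in\ran(\A^\top)$}

For consistent equations, RDK \cite[Algorithm 2]{dusun} does without the sequence $\vy^k$. Its error bound \cite[Theorem 3]{dusun} needs no further estimate.

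\begin{center}
\begin{tabular}{p{0.9\textwidth}}
\toprule
\textbf{Algorithm 3:} RDK \cite{dusun}\\
\midrule
\qquad Choose $\vz^0\in\vb+\ran(\A)$ and $\vx^0\in\R^n$\\
\qquad \textbf{for} $k=1,2,\ldots$ \textbf{do}\\
\qquad\qquad $\vz^k=\RK(\A^\top,\vc,\vz^{k-1})$\\
\qquad\qquad $\vx^k=\RK(\A,\vb-\vz^k,\vx^{k-1})$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{rdk}
Let $\vc\in\ran(\A^\top)$, and let $\vz_\star$ and $\vx_\star$ be as in Theorem {\rm\ref{rtk}}. Then $\vx_\star$ solves {\rm(\ref{ene})}, and for all $k\ge1$ the {\rm RDK} iterates satisfy
\[
\E\bigl[\|\vx^k-\vx_\star\|_2^2\bigr]\le\rho^k\left(
\frac{k}{\|\A\|_\rmf^2}\|\vz^0-\vz_\star\|_2^2+\|\vx^0-\vx_\star\|_2^2\right).
\]
\end{theorem}

\begin{proof}
The residual $\vy_\star$ is now zero, and $\vy^0=\zero$ is admissible in RTK. With this choice $\vy^k=\zero$ for all $k$, so RTK reduces to RDK and (\ref{main}) is the stated bound.
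\end{proof}

\begin{remark}
By Remark {\rm\ref{tight}}, this bound is also an equality when $\sigma_{\max}(\A)=\sigma_{\min}(\A)$. For $\vb\in\ran(\A)$, the further choice $\vc=\zero$, $\vz^0=\zero$ gives $\vz^k=\vz_\star=\zero$ and recovers the {\rm RK} bound {\rm\cite{strohmer}}, in the form {\rm\cite[Theorem 1]{dusun}}.
\end{remark}

\section{A numerical example}

The following exact computation illustrates Theorem \ref{rtk} and is not part of its proof. Take
\[
\A=\operatorname{diag}(1,1,0),\qquad \vy^0=\vc=(2,0,1)^\top,\qquad \vb=\vz^0=\vx^0=\zero.
\]
Then $\|\A\|_\rmf^2=2$, $\rho=1/2$, $\vy_\star=(0,0,1)^\top$, and $\vz_\star=-\vx_\star=(2,0,0)^\top$. All three initial errors have norm $2$.

If the three indices drawn in the first iteration all equal $1$, which has probability $1/8$, then $\vx^1=\vx_\star$. Otherwise $\vx^1=\zero$. Hence
\[
\E\bigl[\|\vx^1-\vx_\star\|_2^2\bigr]=\frac78\cdot4=\frac72.
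\]
The right side of (\ref{main}) is $\frac12+1+2=\frac72$, as Remark \ref{tight} predicts. Without the square on $\|\vy^0-\vy_\star\|_2$ it would be $\frac14+1+2=\frac{13}4$, and the bound would fail.

\section{Concluding remarks}

The error bounds of Du and Sun for RTK and RDK, together with their tightness, follow from the identity (\ref{balance}) and the powers of one triangular matrix. Consistent and inconsistent equations need no separate analysis.

The proof also shows how little independence is required: each index need only be independent of the inputs to its own step. The row drawn for $\vx^k$ is independent of $\vy^k$, so it may be used again to compute $\vy^{k+1}$. The inequalities (\ref{vector}) and (\ref{main}) remain valid for this variant, which reads only one new row and one column in every iteration after the first.

\end{document}
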